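# A Short Proof of Window Causal Graph Discovery in Time Series with Multiple Time Lags

Claude

*Autonomous unpublished manuscript*

## Abstract

The main result of Xia *et al.* (IJCAI 2025) says that their method CDiT recovers the window causal graph of $d$ time series with $O(d^2)$ conditional independence (CI) tests. We give a proof that needs no case analysis of paths and no identification of trek lags. It rests on one inclusion: the variables that survive the first phase contain every parent of the target. One index in the published conditioning set has to be corrected, because the result as printed is false for a faithful Gaussian process with two series. With that correction, we prove soundness and completeness under the original assumptions and with the original number of tests.

## 1 Introduction

When one time series drives another at several delays, a discovery method has to decide which delays are direct. CDiT [Xia *et al.*, 2025] does this in two phases. The first estimates a minimum trek lag for each ordered pair of series. The second runs one CI test for each lag from that estimate onward. The main result is that these tests characterize direct causes (their Lemmas 2 and 3), so that the method is sound and complete at quadratic cost (their Lemma 4).

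The published proof treats directed paths, common ancestors and colliders separately, with nested subcases according to the series a path visits. It also invokes a lemma, proved in an appendix, on when the first phase finds the true minimum trek lag. Neither ingredient is needed. The first phase cannot pass over a direct lag, and after that the Markov condition at the target decides every test.

Our **theoretical contributions** are 1) a proof of the main result along these lines (Lemma 1 and Theorems 1 and 2), and 2) a counterexample showing that the index $t-v-1$ in the published conditioning set cannot stand (Proposition 1). We replace it by $t-\tau-1$, where $\tau$ bounds the lags. This is the index Xia *et al.* already use for every third series. The change adds no assumption and no test, and it does not enlarge the largest conditioning set. We also prove guarantees for the uncorrected method.

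## 2 Preliminaries

Let $X_t=(X^1_t,\dots,X^d_t)$ be a discrete-time process. We identify variables with nodes and write $PA(Y)$ for the set of parents of $Y$. All CI statements concern finite sets of nodes. As in the source, soundness and completeness refer to tests that answer correctly. If time is restricted to $[1,T]$, we take $t$ large enough that all displayed variables exist.

**Definition 1.** *(Causal graphs).* The *full-time graph* has a node for each $X^p_t$ and an edge into each node from each of its direct causes. When this graph is invariant under time shifts, it is described by the sets of *direct lags*
$$L_{pq}=\{v: X^p_{t-v}\to X^q_t\}.$$
Recovering the *window graph* means finding every $L_{pq}$. The *summary graph* records only which of these sets are nonempty.

**Definition 2.** *(Open path)* [Pearl, 2009]. Let $S$ contain neither endpoint of a path. The path is *open given* $S$ if its interior non-colliders lie outside $S$ and each of its colliders is in $S$ or has a descendant in $S$.

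## 3 Related Works

CDiT adapts its lag screening from SyPI [Mastakouri *et al.*, 2021]. We know of no proof of its correctness other than the one in [Xia *et al.*, 2025], and of no earlier correction.

Testing an edge given a superset of the target's parents is a standard idea, and we claim no novelty for its statement in Lemma 1. It underlies PCMCI and the full-conditioning test discussed in [Runge *et al.*, 2019]. For graphs with a known partial order, [Shojaie and Chen, 2024] point out that a screening step only has to avoid false negatives.

Two recent arguments are closest to ours. [Adedayo, 2026, Theorem 4] characterizes edges by conditioning on the entire window, so it does not cover screened sets. [Fesanghary, 2026, Proposition 3] proves that a pruning step is exact by the local Markov property and weak union. Before it applies, two further propositions must show that the parents survive the earlier phases. These use a single lag per pair, a condition on the order of candidates and a path-blocking assumption. Our observation is that, for CDiT, survival follows directly from the stopping rule of the first phase, for any number of lags.

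The faithfulness of our counterexample is checked by a version of the classical argument that unfaithful linear models satisfy a nontrivial polynomial equation [Spirtes *et al.*, 2000]. See [González-Pérez, 2025] for autoregressive processes.

## 4 Method

Fix a target $Y=X^q_t$.

**Terminology notation:**

T1. $X^r[a,b]=\{X^r_{t-u}:a\le u\le b\}$. This set is empty if $a>b$.

T2. $N$ is the set of nodes other than $Y$ at times at most $t$.

T3. For $r\ne q$, an integer $\nu\ge0$ is a **trek lag** if a collider-free path joins $X^r_{t-\nu}$ to $Y$, has no interior node in $X^r$ or $X^q$, and has no edge within a third series. We use only that a single edge is such a path.

T4. For $r\neq q$, the **screened lag**, which is the output of the first phase of CDiT, is the least $u\in\{1,\dots,\tau\}$ such that
$$X^r_{t-u}\not\perp\!\!\!\perp Y\mid X^r[u+1,u+\tau]\cup\{X^q_{t-1}\}.\tag{1}$$

The minimum of an empty set is $\infty$.

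**General assumptions** (those of the source, with the same numbering):

A1. **Markov.** Given its parents, each node is independent of its other non-descendants. The d-separation form of the Markov condition implies this form.

A2. **Faithfulness.** Nodes joined by a path that is open given $S$ are dependent given $S$.

A3. No edge points backward in time.

A4. The full-time graph is acyclic.

A5. The process follows time-invariant structural equations with independent noises.

A6. Direct lags are at most a known integer $\tau\ge1$.

A7. An edge within one series has lag at most $1$.

A8. No edge joins two nodes at the same time.

We first record what A1 and A2 say about a single test.

**Lemma 1.** *Let $S\subset N$ be finite and let $U\in N\setminus S$.*

*(a) If $U\in PA(Y)$, then $U\not\perp\!\!\!\perp Y\mid S$.*

*(b) If $PA(Y)\subseteq S$, then $U\perp\!\!\!\perp Y\mid S$.*

*Proof.* (a) The edge $U\to Y$ is an open path, so A2 applies.

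(b) By A3 and A8, $N$ contains no descendant of $Y$. So for every bounded measurable $g$, A1 gives
$$E[g(Y)\mid S,U]=E[g(Y)\mid PA(Y)]=E[g(Y)\mid S].\qquad\square$$

The characterization of direct causes now follows.

**Theorem 1.** *Assume A1–A8. For each $r\ne q$, let $w_{rq}$ be either the minimum trek lag or the screened lag, and put*
$$C_q=\{X^q_{t-1}\}\cup\bigcup_{r\ne q}X^r[w_{rq},\tau+1].$$
*Then $PA(Y)\subseteq C_q$, and for every $U\in N$,*
$$U\to Y\iff U\not\perp\!\!\!\perp Y\mid C_q\setminus\{U\}.\tag{2}$$
*The same equivalence holds with $PA(Y)$ in place of $C_q$.*

*Proof.* Let $X^r_{t-u}$ be a parent of $Y$, so that $1\le u\le\tau$. If $r=q$, then $u=1$ by A7. If $r\ne q$, then $u$ is a trek lag, and it satisfies (1) by Lemma 1(a), so $w_{rq}\le u$ for either choice of $w_{rq}$. Hence $PA(Y)\subseteq C_q\subset N$.

Take $S=C_q\setminus\{U\}$ or $S=PA(Y)\setminus\{U\}$. If $U$ is a parent, Lemma 1(a) gives dependence. Otherwise $PA(Y)\subseteq S$, and Lemma 1(b) gives independence. $\square$

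For $U=X^q_{t-1}$, the last sentence of the theorem is Lemma 3 of the source. For $U=X^p_{t-v}$ with $p\ne q$ and $v\ge w_{pq}$, equivalence (2) is its Lemma 2 with the corrected index. The printed conditioning set is
$$Z=\{X^q_{t-1}\}\cup\big(X^p[w_{pq},\,v+1]\setminus\{U\}\big)\cup\bigcup_{r\ne p,q}X^r[w_{rq},\tau+1],\tag{3}$$
and changing $v+1$ to $\tau+1$ turns $Z$ into $C_q\setminus\{U\}$.

The proof never asks whether the screened lag equals the minimum trek lag. We therefore neither use nor assert Lemma 1 of the source, which addresses that question.

The same inclusion shows exactly which parents the printed set omits.

**Corollary 1.** *With $U$ and $Z$ as in (3), let $O=\{X^p_{t-u}:u\in L_{pq},\ u\ge v+2\}$. Then $U\to Y$ if and only if $U\not\perp\!\!\!\perp Y\mid Z\cup O$. In particular, the printed equivalence holds whenever no element of $L_{pq}$ exceeds $v+1$.*

*Proof.* We have $C_q\setminus(Z\cup\{U\})\subseteq X^p[v+2,\tau+1]$. Hence $PA(Y)\setminus\{U\}\subseteq Z\cup O$, and Lemma 1 applies. $\square$

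## 5 Algorithm

Algorithm 1 is CDiT with its tests grouped by target. The published version uses $Z$ in line 4 and otherwise performs the same steps.

**Algorithm 1** CDiT with the corrected conditioning set

**Input:** the process and the lag bound $\tau$. **Output:** a parent set $P_q$ for each $q$.

For each target $Y=X^q_t$:

1. For each $r\ne q$, test (1) for $u=1,\dots,\tau$ and stop at the first dependence. Call this lag $w_{rq}$, or put $w_{rq}=\infty$ if there is none.
2. Form $C_q$ and set $P_q=\emptyset$.
3. For each $p\ne q$ and each $U\in X^p[w_{pq},\tau]$, perform line 4.
4. Add $U$ to $P_q$ if $U\not\perp\!\!\!\perp Y\mid C_q\setminus\{U\}$.
5. Finally, add $X^q_{t-1}$ to $P_q$ if $X^q_{t-1}\not\perp\!\!\!\perp Y\mid P_q$.

**Theorem 2.** *Under A1–A8, Algorithm 1 returns $P_q=PA(X^q_t)$ for every $q$, and hence the exact window graph. It uses at most $(\tau+1)d(d-1)+d$ tests. For fixed $\tau$, its running time is $O(d^2T_{CI})$, where $T_{CI}$ bounds the cost of one test.*

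*Proof.* By Theorem 1 and A6, line 3 visits every parent outside $X^q$, and line 4 keeps exactly those nodes. So $P_q=PA(Y)\setminus\{X^q_{t-1}\}$ before line 5, which is correct by the last sentence of Theorem 1.

An ordered pair costs $w_{pq}+(\tau-w_{pq}+1)=\tau+1$ tests if $w_{pq}$ is finite, and $\tau$ tests otherwise. Line 5 adds $d$ tests in total. $\square$

This completes the proof of the main result.

**Discussion.** Each test in line 4 conditions on $|C_q|-1$ variables, as the published test already does at $v=\tau$. If smaller sets are preferred, one can scan $v$ downward from $\tau$ and add to $Z$ only the parents already found in $X^p$. This is exact by Corollary 1 and downward induction on $v$.

The uncorrected algorithm keeps several guarantees. By Lemma 1(a), it misses no edge. By Corollary 1, it can report a false lag $v$ between two series only if the same ordered pair has a true lag of at least $v+2$. Its self-links are exact by Lemma 1, since the set used in line 5 contains all other parents. Thus it always recovers the summary graph and the largest direct lag of each linked pair, and it recovers the window graph when $\tau\le2$.

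## 6 Performance Evaluation

We evaluate the published test exactly on one process, to show that a correction is necessary. Theorems 1 and 2 do not depend on this section.

### 6.1 Setting

Split the series into *sources* and *sinks*, with time indexed by $\mathbb Z$. Choose any shift-invariant set of edges from source nodes to sink nodes, with lags in $\{1,\dots,\tau\}$. Let the source nodes be independent standard Gaussians. Let each sink node be the sum of its parents and an independent centered Gaussian noise of variance $\pi$. We call this a *two-layer process*. The transcendental variance rules out accidental cancellation.

**Lemma 2.** *Every two-layer process satisfies A1–A8.*

*Proof.* Only A2 is not immediate from the construction. Suppose a path from $U$ to $V$ is open given a finite set $S$. Let $\xi$ be the finite vector of source nodes outside $S$ that belong to $\{U,V\}$ or have a child in $S\cup\{U,V\}$.

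Subtract the known contributions of the source nodes in $S$. The sink nodes in $S$ then become $B\xi$ plus noise, for a 0/1 matrix $B$. The nodes $U$ and $V$ become $a^\top\xi$ and $b^\top\xi$ for 0/1 vectors $a$ and $b$, plus their own independent noises if they are sinks. Gaussian conditioning gives $\operatorname{Cov}(\xi\mid S)=(I+B^\top B/\pi)^{-1}$. Therefore $\operatorname{Cov}(U,V\mid S)=f(1/\pi)$, where
$$f(x)=a^\top(I+xB^\top B)^{-1}b.$$
The coefficient of $x^k$ in the Taylor series of $f$ at $0$ is $(-1)^k a^\top(B^\top B)^k b$.

The open path alternates between sources and sinks. Its interior sources are non-colliders, so they lie outside $S$. Its interior sinks are colliders without children, so they lie in $S$. Its successive source nodes $s_0,\dots,s_k$ are therefore coordinates of $\xi$, with $a_{s_0}=b_{s_k}=1$ and $(B^\top B)_{s_{i-1}s_i}\ge1$ for $1\le i\le k$. All entries are nonnegative, so $a^\top(B^\top B)^kb\ge1$.

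Thus $f$ is a nonzero rational function over $\mathbb Q$, and it cannot vanish at $1/\pi$. $\square$

### 6.2 Results

**Proposition 1.** *With the printed set (3), Lemma 2 of [Xia et al., 2025] is false and CDiT is unsound, already for $d=2$ and $\tau=4$.*

*Proof.* Take the two-layer process with source $X^1$ and sink
$$X^2_t=X^1_{t-1}+X^1_{t-3}+X^1_{t-4}+\epsilon_t.$$
It satisfies A1–A8 by Lemma 2 above. The minimum trek lag and the screened lag for $(X^1,X^2)$ both equal $1$. At $v=2$, which is not a direct lag, the printed set is $Z=\{X^1_{t-1},X^1_{t-3},X^2_{t-1}\}$. Since $X^2_{t-1}=X^1_{t-2}+X^1_{t-4}+X^1_{t-5}+\epsilon_{t-1}$, we get
$$\operatorname{Cov}(X^1_{t-2},X^2_t\mid Z)=\operatorname{Cov}(X^1_{t-2},X^1_{t-4}\mid X^2_{t-1})=-\frac1{3+\pi}\ne0.$$
The test therefore reports the absent edge $X^1_{t-2}\to X^2_t$. $\square$

The dependence comes from the path
$$X^1_{t-2}\to X^2_{t-1}\leftarrow X^1_{t-4}\to X^2_t.$$
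A collider followed by a fork is none of the three path shapes considered in the published proof. The corrected set blocks this path at $X^1_{t-4}$.

**Number of tests.** Lemma 2 also confirms the source's conjecture that quadratic order is optimal, for deterministic methods that see only the yes/no answers of CI tests. With $\lfloor d/2\rfloor$ sources and $\lceil d/2\rceil$ sinks, it realizes $2^{\tau\lfloor d^2/4\rfloor}$ different window graphs. These need different answer sequences, so by the usual decision-tree count some graph requires at least $\tau\lfloor d^2/4\rfloor$ tests. A related quadratic bound for interventional queries appears in [Hou *et al.*, 2026].

## 7 Conclusion

The first phase of CDiT discards no parent. Conditioning on all the retained variables other than the one being tested therefore distinguishes parents from non-parents. This proves soundness and completeness with quadratically many tests under the original assumptions. The printed conditioning set can omit older parents and then yield false lags, and changing one index removes the problem. Our results concern exact CI answers and make no claim about finite samples or the authors' software.
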